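# The Energy Cost of Tracking Sensor Relevance: A Sharp Threshold for Label-Free Classification With Rare and Weak Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fusion center classifies a stream of data points from quantized sensor readings under a per-sample energy budget, while the set of relevant sensors keeps changing. We study this problem for conditionally independent Gaussian sensors, memoryless quantizers, and a renewal model of drift with known statistics, in the limit where relevant sensors are rare and individually weak. We prove a lower bound, valid for all adaptive strategies, on the energy needed to sustain a given error probability. An algorithm approaches this bound as the total signal strength in the array grows. The resulting allocation is a reverse water-filling whose level is set by a Brownian search problem. Without a steady supply of labels there is a critical energy, which we determine exactly at every total signal strength. At or below it, no strategy beats guessing, even with occasional supervised retraining. Above it, one initial calibration sustains better-than-chance classification over any horizon that is subexponential in the number of relevant sensors.**

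***Index Terms*—Energy-constrained learning, distributed classification, adaptive sensing, drift, self-training, phase transition.**

## I. Introduction

A large sensor array, such as the electrode grid of a brain-computer interface, may be able to power only a few of its sensors at a time. Mahzoon, Li, Li and Grover [1] proposed dividing the energy according to each sensor's relevance to the classification task. For known Gaussian parameters they obtained allocations driven by the Fisher scores.

They also stressed that relevance is unknown and changes over time. For that case they proposed moving the allocation back toward a uniform one, and requesting labeled data, whenever an unlabeled statistic signals a change. They evaluated this procedure by simulation. It remained open how much energy tracking requires, and whether the repeated labeling is needed.

The difficulty is circular. To find a newly relevant sensor, the fusion center must correlate its readings with the class. Without labels, its knowledge of the class comes from sensors found earlier, which are themselves losing relevance. Reading old sensors and searching for new ones draw on the same budget.

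We analyze this problem when useful features are rare and weak, in the spirit of [2]. A fraction $\epsilon$ of the sensors is relevant, with signal-to-noise ratios of order $\gamma$, and each sensor's relevance is redrawn every $L$ steps on average. In the limit specified in Section II we prove the following.

(i) **Energy-risk tradeoff (Theorem 1).** An explicit function bounds from below the energy of every adaptive strategy. It is achievable up to a factor that tends to one as the total signal strength $S$ grows. This holds for every finitely supported distribution of relevance, every rate of random label disclosure, and both energy models of [1].

(ii) **Critical energy (Theorem 2).** Without a steady supply of labels, beating chance is possible exactly when the energy exceeds a threshold. The threshold is the same for every $S$ and for both energy models. If all relevant sensors have the same class-conditional means, it is $\pi/(\epsilon\gamma^2L)$ per sample.

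(iii) **Value of labels (Remark 1).** For large $S$, sustaining error probability $P_e$ without labels costs at most $(1-2P_e)^{-2}$ times the fully supervised energy.

The closest work concerns the search for rare data streams. Optimal search between two simple hypotheses is treated in [3], [4], and recently in [5]. Malloy, Tang and Nowak [6] show that finding one rare stream costs about $1/(\epsilon D(P_0\|P_1))$ samples at low signal-to-noise ratio. This is the single-type case of our search constant. Our algorithm also borrows their sequential thresholding, a relative of distilled sensing [7]. Castro and Tánczos [8] study detection of a moving sparse signal, and mortal bandits [9] balance search against the use of expiring arms. In these problems a stream is informative by itself, so the circularity above does not arise.

On the learning side, Lelarge and Miolane [10] compute the Bayes risk of a static, fully observed, semi-supervised Gaussian mixture. Wang, Eldar and Lu [11] find phase transitions for three specific subspace trackers with randomly missing entries. Kumar, Ma and Liang [12] bound the error of self-training under gradual shift. None of these gives a converse over strategies that choose their own measurements.

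Such a converse is our main technical contribution. It must cover strategies that revisit sensors, revise old label estimates, correlate unidentified sensors with each other, or alternate between searching and classifying.

Section II states the problem. Section III gives the theorems and the algorithm. Section IV evaluates the tradeoff in a closed-form case, and Section V discusses limitations. The appendices prove the lemmas.

## II. Notation and Problem Statement

There are $M$ sensors and time steps $t=1,\dots,T$. The classes $Y_t$ are independent and uniform on $\{-1,1\}$. Sensor $i$ observes

$$X_{it}=\sqrt\gamma\,\theta_{it}Y_t+Z_{it},\tag{1}$$

with independent standard Gaussian noises. We call $\theta_{it}$ its *type*. Its Fisher score is $4\gamma\theta_{it}^2$, and it is *relevant* if $\theta_{it}\ne0$.

Fix a finite set $\Theta\subset\mathbb R\setminus\{0\}$ and a positive probability vector $(f_\theta)_{\theta\in\Theta}$. Both signs are allowed. Let $\theta_{\min}$ and $\theta_{\max}$ be the smallest and largest values of $|\theta|$ on $\Theta$.

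Initially each type is $0$ with probability $1-\epsilon$ and $\theta$ with probability $\epsilon f_\theta$. Between steps, each sensor is *renewed* with probability $1/L$ and draws a new type from the same law. All these choices are independent. The fusion center knows the model parameters, but sees neither the types nor the renewals.

### A. Energy Consumption Models

**Definition 1 (Linear Model).** An $R$-bit reading costs $c(R)=R$.

**Definition 2 (Exponential Model).** An $R$-bit reading costs $c(R)=2^R-1$.

Here $R\in\{0,1,2,\dots\}$. These are the models of [1], except that we subtract the unit that a silent sensor pays in the second one.

### B. Energy-Constrained Tracking and Classification

Before step $t$, a *strategy* uses its past observations and a random seed to choose rates $R_{it}$ and Borel quantizers $\phi_{it}$ with at most $2^{R_{it}}$ cells. At every step it must satisfy $\sum_i c(R_{it})\le E_{total}$. It receives $U_{it}=\phi_{it}(X_{it})$ and outputs $\widehat Y_t$.

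The label $Y_t$ is then disclosed, independently, with probability $\ell\in[0,1]$. The strategy may also request, before the step, that this label be disclosed. Requests model occasional retraining, and their expected number must be $o(T)$. The risk is

$$P_e=\frac1T\sum_{t=1}^T\Pr(\widehat Y_t\ne Y_t).$$

All limits are taken along a sequence with $\gamma,\epsilon\to0$ and

$$E_{total}=p/\gamma,\qquad \gamma\epsilon M\to S,\qquad \gamma\epsilon L\to\kappa,\qquad T/L\to\infty,\qquad \gamma\log T\to0,\tag{2}$$

where $p,S,\kappa\in(0,\infty)$ are fixed. Thus $p$ is the normalized energy, $S$ measures the total signal strength, and $\kappa$ measures the slowness of the drift. In this scaling, searching and classifying have comparable costs. We write $Q$ for the standard Gaussian tail function.

### C. Quantizers, Soft Labels, and Search

*1) Quantizers.* For $Z\sim\mathcal N(0,1)$, put $\xi_\phi(u)=\mathbb E[Z\mid\phi(Z)=u]$ and $\eta(\phi)=\mathbb E\,\xi_\phi(\phi(Z))^2$. This is the classical weak-signal efficiency [13]. Its maximum $\eta_R$ over $2^R$ cells is attained by the Lloyd–Max quantizer [14]. We have $\eta_0=0$, $\eta_1=2/\pi$ and $\eta_R\uparrow1$. Hence, in both models,

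$$\eta_R\le(2/\pi)\,c(R).\tag{3}$$

When energy has price $\lambda\ge0$, a sensor of known type is worth

$$w_\lambda(\theta)=\sup_{R\ge0}\{\theta^2\eta_R-\lambda c(R)\}.$$

This is continuous and nonincreasing in $\lambda$, and $w_0(\theta)=\theta^2$. For $\lambda>0$, the maximizing rates form an integer reverse water-filling at level $\lambda$.

*2) Soft labels.* Let $q(s)=\mathbb E\tanh^2(s+\sqrt sZ)$ and $q_\ell=\ell+(1-\ell)q$. A Gaussian change of measure gives $q(s)=\mathbb E\tanh(s+\sqrt sZ)$ and

$$1-q(s)=e^{-s/2}\,\mathbb E\,\mathrm{sech}(\sqrt sZ)=\int_{\mathbb R}e^{-s(1+x^2)/2}\,\tfrac12\,\mathrm{sech}(\pi x/2)\,dx.$$

The last step uses that $\frac12\mathrm{sech}(\pi x/2)$ is a density of variance one with characteristic function $\mathrm{sech}$. This recovers the known facts [15] that $q$ is increasing and strictly concave, with $q(0)=0$ and $q'(0)=1$. In particular, $sq_\ell'(s)<q_\ell(s)$ for $s>0$.

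*3) Search.* Under $\mathbb P_\theta$, let $B$ be a Brownian motion with drift $\theta$. A *search rule* is a stopping time $\sigma$ with $0<\mathbb E_0\sigma<\infty$, at which a candidate is discarded. Such open-ended tests are studied in [16]. Define

$$y_\theta(\sigma)=\frac{\mathbb P_\theta(\sigma=\infty)}{\mathbb E_0\sigma},\qquad \Gamma(\lambda)=\sup_\sigma\sum_{\theta\in\Theta}f_\theta\,w_\lambda(\theta)\,y_\theta(\sigma).\tag{4}$$

Let $\Lambda_t(\theta)=\theta B_t-\theta^2t/2$. Change of measure, Jensen's inequality and Wald's identity give

$$\mathbb P_\theta(\sigma<\infty)=\mathbb E_0e^{\Lambda_\sigma(\theta)}\ge1-\theta^2\,\mathbb E_0\sigma/2.\tag{5}$$

So $y_\theta\le\theta^2/2$, and $\Gamma$ is finite, continuous and nonincreasing. Lemma 4 below shows that $\Gamma(0)>0$.

## III. Limits and Algorithms for Tracking and Classification

### A. The Energy-Risk Tradeoff and the Critical Energy

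For $s>0$, let $\lambda(s)$ be the unique positive solution of

$$\lambda=\frac{2\kappa}{\pi}\,q_\ell(s)\,\Gamma(\lambda).\tag{6}$$

At this water level, a unit of energy has the same value whether it is spent on classification or on search. Put

$$\mathcal E(s)=\frac{s}{\lambda(s)},\qquad \omega(s)=\frac{s\,\theta_{\max}^2}{2\,\Gamma(\lambda(s))}.$$

**Theorem 1 (Energy-risk tradeoff under drift).** *Consider the regime (2), either energy model, any $\ell\in[0,1]$ and any $s>0$.*

*(a) If $p\le\mathcal E(s)$, every sequence of strategies has $\liminf P_e\ge Q(\sqrt s)$.*

*(b) If $(1-\omega(s)/S)\,p>\mathcal E(s)$, some sequence of strategies has $\limsup P_e\le Q(\sqrt s)$. These strategies request labels only during the first $L$ steps.*

Neither $\mathcal E$ nor $\omega$ depends on $S$. The least normalized energy for risk $Q(\sqrt s)$ therefore converges to $\mathcal E(s)$ as $S\to\infty$. We prove the two parts in Sections III-B and III-C. The next result needs no limit in $S$.

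**Theorem 2 (Critical energy without labels).** *Let $\ell=0$ and*

$$p_c=\frac{\pi}{2\kappa\,\Gamma(0)}.$$

*In the regime (2), for every $S$ and either energy model, the following hold.*

*(a) If $p\le p_c$, every sequence of strategies has $\liminf P_e\ge1/2$.*

*(b) If $p>p_c$, some sequence of strategies that uses no labels after step $L$ has $\limsup P_e<1/2$.*

*Proof:* By (6),

$$\mathcal E(s)=\frac{\pi}{2\kappa}\cdot\frac{s}{q(s)}\cdot\frac1{\Gamma(\lambda(s))}\ge p_c.$$

If $p\le p_c$, Theorem 1(a) thus applies for every $s>0$. Letting $s\to0$ proves (a). As $s\to0$, we also have $\lambda(s)\to0$ and $q(s)/s\to1$. Hence $\mathcal E(s)\to p_c$ and $\omega(s)\to0$. If $p>p_c$, Theorem 1(b) applies for some $s>0$. ∎

*Remark 1:* Write $\lambda_\ell$ and $\mathcal E_\ell$ to show the label rate. Equation (6) gives $\lambda_0\le\lambda_1$, so $\Gamma(\lambda_0)\ge\Gamma(\lambda_1)$ and $\lambda_0\ge q(s)\lambda_1$. Also $\mathbb E|\tanh(s+\sqrt sZ)|=1-2Q(\sqrt s)$. Therefore

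$$\mathcal E_1(s)\le\mathcal E_0(s)\le\frac{\mathcal E_1(s)}{q(s)}\le\frac{\mathcal E_1(s)}{(1-2Q(\sqrt s))^2}.$$

Labels thus matter little at high accuracy. At low accuracy they are decisive. For any $\ell>0$, both $\mathcal E_\ell(s)$ and $\omega(s)$ vanish as $s\to0$, so there is no threshold.

### B. A Lower Bound for All Strategies

We first describe a single step.

**Lemma 1 (Many weak sensors).** *Suppose $O(1/\gamma)$ sensors of given types $\theta_i$ are read through quantizers $\phi_i$. Write $\xi_i=\xi_{\phi_i}(U_i)$ and $\eta_i=\eta(\phi_i)$. The following hold uniformly over types and quantizers.*

*(a) For bounded weights $a_i$, the law of $Y\sqrt\gamma\sum_i a_i\xi_i$ is within $o(1)$, in bounded-Lipschitz distance, of $\mathcal N(\gamma\sum_i a_i\theta_i\eta_i,\ \gamma\sum_i a_i^2\eta_i)$.*

*(b) Let $s=\gamma\sum_i\theta_i^2\eta_i$. The posterior mean $m$ of $Y$ satisfies $\mathbb Em^2=q(s)+o(1)$, and the Bayes error is $Q(\sqrt s)+o(1)$.*

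The proof is in Appendix A.

Now fix $s$ and a strategy, and write $\lambda=\lambda(s)$, $w=w_\lambda$ and $\Gamma=\Gamma(\lambda)$. Let $A_t$ be the set of sensors read at step $t$, so that $|A_t|\le p/\gamma$. Let $I_t$ indicate a label request, and let $\eta_{it}=\eta(\phi_{it})$. Define

$$s_t=\gamma\sum_i\theta_{it}^2\eta_{it},\qquad N_t=\gamma\sum_{i\in A_t}w(\theta_{it}),$$

$$e_t=\gamma\sum_{i:\theta_{it}\ne0}c(R_{it}),\qquad n_t=\gamma\sum_{i:\theta_{it}=0}\eta_{it}.$$

The definition of $w$ and (3) give

$$s_t\le\lambda e_t+N_t,\qquad n_t\le(2/\pi)(p-e_t).\tag{7}$$

Define the *search effort* $b_t$ and its discounted value $v_t$ by

$$b_t=n_t\,(q_\ell(s_t)+I_t),\qquad v_1=0,\qquad v_{t+1}=v_t+(\kappa\Gamma b_t-v_t)/L.$$

All these quantities are nonnegative and uniformly bounded. The key lemma says that the sensors being read cannot be worth more than the discounted value of past search.

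**Lemma 2 (Cost of discovery).** *Uniformly over strategies and over $t$, $\mathbb E(N_t-v_t)^+\to0$.*

*Proof overview:* A strategy can collect relevant sensors only by leaving the unread ones with lower odds of relevance. A potential built from (4) limits how fast search can lower those odds. The full proof is in Appendix B.

*Proof of Theorem 1(a):* The hypothesis is $\lambda p\le s$. Put

$$\Xi_t=(N_t-v_t)^+,\qquad j_t=s-\lambda e_t\in[0,s],\qquad d_t=v_t-j_t.$$

By (7), $s_t\le s+d_t+\Xi_t$. Since $q_\ell$ is increasing and 1-Lipschitz, (6) and (7) give

$$\kappa\Gamma b_t\le j_t\,\frac{q_\ell(s+d_t)}{q_\ell(s)}+C(\Xi_t+I_t).$$

Let $\rho=q_\ell'(s)/q_\ell(s)$, so that $0\le\rho s<1$. By concavity,

$$j_t\frac{q_\ell(s+d_t)}{q_\ell(s)}-v_t\le j_t(1+\rho d_t)-v_t=-d_t(1-\rho j_t)\le-d_t\bigl(1-\rho\min\{v_t,s\}\bigr).$$

The last inequality holds because $j_t\le\min\{v_t,s\}$ when $d_t\ge0$, and $j_t>v_t$ when $d_t<0$.

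To rule out gains from varying the allocation over time, we use a storage function in the sense of [17]:

$$H(v)=\int_0^v\frac{dx}{1-\rho\min\{x,s\}}.$$

Its derivative is positive, bounded and Lipschitz, and $|v_{t+1}-v_t|\le C/L$. Hence

$$L\,[H(v_{t+1})-H(v_t)]\le-d_t+C(\Xi_t+I_t+1/L).$$

Sum over $t$, using $H\ge0=H(v_1)$. Lemma 2 and $\mathbb E\sum_tI_t=o(T)$ give $T^{-1}\sum_t\mathbb Ed_t\le o(1)$. Thus $T^{-1}\sum_t\mathbb Es_t\le s+o(1)$.

By Lemma 1(b), even a decoder that knows the types errs at step $t$ with probability at least $\mathbb EQ(\sqrt{s_t})-o(1)$. The function $x\mapsto Q(\sqrt x)$ is convex and decreasing, so Jensen's inequality completes the proof. ∎

### C. A Self-Calibrating Algorithm

Assume the hypothesis of Theorem 1(b). Put $a=2\kappa q_\ell(s)/\pi=\lambda/\Gamma$, and let $R(\theta)$ attain $w(\theta)$. Choose a search rule $\sigma$ for which $\Gamma'=\sum_\theta f_\theta w(\theta)y_\theta$ is close to $\Gamma$. Write $\tau=\mathbb E_0\sigma$ and $\Theta'=\{\theta:w(\theta)y_\theta>0\}$.

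For $\theta\in\Theta'$ set $k_\theta=zf_\theta y_\theta$, with $z$ chosen so that $\sum k_\theta\theta^2\eta_{R(\theta)}=s$. Let $e=\sum k_\theta c(R(\theta))$. Then $s=\lambda e+z\Gamma'$, and so

$$e+z/a\le\mathcal E(s)\,\Gamma/\Gamma',\qquad zy_\theta\le\omega(s)\,\Gamma/\Gamma'.$$

If $\Gamma'$ is close enough to $\Gamma$, the hypothesis gives $p>e$ and some $\alpha\in(0,1/6)$ with

$$(1-6\alpha)\,a\,(p-e)(1-zy_\theta/S)\ge(1+2\alpha)z\qquad(\theta\in\Theta').\tag{8}$$

**Definition 3 (Team).** Fix a small $h>0$. A *team of scale* $r\le1$ consists of disjoint sets $\mathcal T_\theta$, $\theta\in\Theta'$, of $\lfloor rk_\theta/\gamma\rfloor$ sensors each. It is *accurate* if at least a fraction $1-h^2$ of each $\mathcal T_\theta$ currently has type $\theta$.

Members of $\mathcal T_\theta$ use the $R(\theta)$-bit Lloyd–Max quantizer. The team produces the decision variable

$$G_t=\sqrt\gamma\sum_{\theta\in\Theta'}\sum_{i\in\mathcal T_\theta}\theta\,\xi_{it}.$$

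The *soft label* $m_t$ is $Y_t$ if that label is disclosed, and $\tanh G_t$ otherwise. Put $\bar q=q_\ell(rs)$.

A *probe of duration* $d$ reads the sign of one sensor for $\lceil\pi d/(2\gamma\bar q)\rceil$ consecutive steps and returns

$$W=\sqrt{2\gamma/\pi}\,\sum_tm_t\,\mathrm{sgn}X_{it}.$$

This imitates an increment of $B$ over time $d$. Probes run in batches of $\lfloor(p-e)/\gamma\rfloor$, so the energy constraint always holds.

**Algorithm 1. One epoch of $\lfloor hL\rfloor$ steps**

1. *Classify.* Until verification begins, read the team and output $\mathrm{sgn}\,G_t$. Steps 2 and 3 run during this time.
2. *Screen.* Make each other sensor a candidate, independently, with probability
$$\chi=(1-3\alpha)\,\frac{2\kappa\bar q(p-e)h}{\pi\tau S}.$$
Apply a finite approximation of $\sigma$ to the candidates, round by round, using probes of duration $d_1$.
3. *Distill.* For $j=1,\dots,\lceil\log_2(1/\epsilon)\rceil$, probe each survivor for duration $jd_2$. Keep it if $|W|\ge\theta_{\min}jd_2/2$.
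4. *Verify.* In the last $O(1/\gamma)$ steps, split each $\mathcal T_\theta$ in half. Use each half-team, as a team of scale $r/2$, to probe the other for duration $d_3$. Use one of them to probe the survivors as well. Assign each probed sensor the element of $\Theta\cup\{0\}$ nearest to $W/d_3$.
5. *Rebuild.* From these assignments, form a team of scale $\min\{1,(1+\alpha h)r\}$.

The first epoch has no team. It requests every label, uses $m_t=Y_t$ and $\bar q=1$ throughout, and forms a team of scale $h$. If an epoch runs out of time or sensors, the algorithm guesses in all later epochs.

**Lemma 3 (The team sustains itself).** *For every sufficiently small fixed $h$, the finite rule and $d_1,d_2,d_3$ can be chosen so that, with probability tending to one, every epoch completed by time $T$ ends with an accurate team of the prescribed scale. At scale one, each step outside verification has error probability at most $Q(\sqrt s)+O(h)+o(1)$.*

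The proof is in Appendix C.

*Proof of Theorem 1(b):* For fixed $h$, the scale reaches one after a bounded number of epochs, hence after $o(T)$ steps. Verification occupies a vanishing fraction of each epoch, since $\gamma L\to\infty$. Thus $\limsup P_e\le Q(\sqrt s)+O(h)$. Let $h\to0$ sufficiently slowly along the sequence. ∎

### D. Dependence on the Fisher Scores

**Lemma 4 (The search constant).** *Let $F=\max_{u>0}u^4\sum_{|\theta|\ge u}f_\theta$. Then $F/14\le\Gamma(0)\le261F$.*

The proof is in Appendix D.

*Remark 2:* Let $FS_{(k)}$ be the $k$-th largest Fisher score in the array. By the law of large numbers, $\max_k k\,FS_{(k)}^2\sim16\epsilon M\gamma^2F$. Up to universal constant factors, the critical energy per sample is therefore

$$\frac{p_c}{\gamma}\asymp\frac{M}{L\,\max_k k\,FS_{(k)}^2}.$$

With known parameters and unlimited energy, accuracy depends on the sum of the Fisher scores. Self-calibration depends on their squares, and up to constants only on the best single level of relevance.

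## IV. Numerical Results

Take $\Theta=\{1\}$. Discarding a candidate when $\Lambda_t(1)$ reaches $-x$ gives $y_1=(1-e^{-x})/(2x)$. As $x\to0$, this approaches the bound $1/2$ from (5). Hence $\Gamma(\lambda)=w_\lambda(1)/2$, and (6) gives

$$\mathcal E(s)=s\,\min_{R\ge1}\frac{c(R)+\pi/(\kappa q_\ell(s))}{\eta_R},\qquad p_c=\frac\pi\kappa.\tag{9}$$

Each sensor in use costs its reading energy $c(R)$ plus a replacement cost $\pi/(\kappa q_\ell(s))$.

The table evaluates (9) in the Linear Model, using $\eta_2\approx0.8825$, $\eta_3\approx0.9655$ and $\eta_4\approx0.9905$. The entries are values of the limiting formula, not simulations.

| Risk | $s$ | No drift ($\kappa\to\infty$) | All labels ($\kappa=1$) | No labels ($\kappa=1$) |
|---|---|---|---|---|
| $\to50\%$ | $\to0$ | 0 | 0 | 3.14 |
| 30.9% | 0.25 | 0.39 | 1.46 | 4.76 |
| 15.9% | 1 | 1.57 | 5.83 | 8.73 |
| 2.3% | 4 | 6.28 | 23.3 | 24.4 |

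Drift also changes the best resolution. Without drift, one bit per sensor is optimal. With $\kappa=1$ and all labels, two bits are optimal, because sensors that are expensive to find should be read more finely. Without labels, the optimal resolution diverges as the energy decreases to $p_c$.

## V. Discussions and Conclusions

In this model, the two ingredients proposed in [1], allocation by relevance and uniform exploration, can be combined optimally. Identified sensors receive a water-filling allocation. The remaining energy goes to one-bit sequential tests of uniformly chosen sensors, and equation (6) fixes the split. Repeated retraining is unnecessary for beating chance above the critical energy. Below it, retraining on a vanishing fraction of the samples is insufficient.

The results are asymptotic, and we give no convergence rates. At finite $S$ the threshold is exact, but the rest of the tradeoff is determined only up to the factor $1-\omega(s)/S$. Theorem 1(b) says nothing when $S\le\omega(s)$. Gradual changes of type, correlated noise, sensors with memory, and unknown drift statistics remain open.

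## Appendix A: Proof of Lemma 1

Let $U=\phi(Z)$ and $\xi=\xi_\phi(U)$. The likelihood ratio of the quantizer output for mean $\mu$ against mean $0$ is $\Psi_\mu=\mathbb E[e^{\mu Z-\mu^2/2}\mid U]$. Conditional expectation contracts every $L^k$ norm. So, in every $L^k$ with $k<\infty$ and uniformly in $\phi$,

$$\Psi_\mu=1+\mu\xi+\tfrac12\mu^2\,\mathbb E[Z^2-1\mid U]+O(|\mu|^3).\tag{10}$$

By Jensen's inequality, $1/\Psi_\mu$ is bounded in every $L^k$. For any positive $\Psi$ with this property and with $\Psi-1=O(|\mu|)$ in every $L^k$, Taylor's theorem gives

$$\log\Psi=(\Psi-1)-\tfrac12(\Psi-1)^2+O(|\mu|^3).\tag{11}$$

Under mean $\mu$, (10) shows that $\xi$ has mean $\mu\eta(\phi)+O(\mu^2)$, variance $\eta(\phi)+O(|\mu|)$ and bounded third absolute moment. Given $Y$, the sum in (a) has independent terms. Its mean and variance are the stated ones up to $O(\sqrt\gamma)$, and the third absolute moments of its terms sum to $O(\sqrt\gamma)$. Lindeberg's replacement argument proves (a).

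By (10) and (11), $\frac12\log(\Psi_\mu/\Psi_{-\mu})=\mu\xi+O(|\mu|^3)$. By Cauchy–Schwarz, this also holds in $L^1$ under the means $\pm\mu$. Summing over sensors gives

$$m=\tanh\Bigl(\sqrt\gamma\sum_i\theta_i\xi_i\Bigr)+O(\sqrt\gamma)\quad\text{in }L^1.$$

The Bayes error is $(1-\mathbb E|m|)/2$. Applying (a) to $\tanh^2$ and $|\tanh|$ proves (b). ∎

## Appendix B: Proof of Lemma 2

*1) A potential.* For $x\in\mathbb R^\Theta$, let $g(x)=\sum_\theta f_\theta w(\theta)e^{x(\theta)}$ and

$$V_0(x)=\inf_\sigma\mathbb E_0[g(x+\Lambda_\sigma)+\Gamma\sigma].$$

The infimum is over stopping times of finite mean, including $0$. Then $0\le V_0\le g$, and $V_0$ is nondecreasing in each coordinate. By (4) and (5), $V_0(0)=g(0)$.

Moving $x$ to $x'$ changes the cost of any rule by a factor of at most $e^{\|x-x'\|_\infty}$. So $V_0$ is continuous, and nearly optimal rules can be chosen constant on the cells of a fine grid. Concatenating rules gives, for every $\sigma$ of finite mean,

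$$V_0(x)\le\mathbb E_0[V_0(x+\Lambda_\sigma)+\Gamma\sigma].\tag{12}$$

The first time at which all coordinates of $\Lambda_t$ are at most $-1$ has an exponential tail. Using it in (12) gives $V_0(x+\mathbf 1)\le V_0(x)+C$. Thus $V_0$ has uniformly bounded oscillation on unit cubes.

Fix $\zeta\in(0,1)$, and let $V$ be the convolution of $V_0$ with a smooth probability density supported in $[0,\zeta]^\Theta$. Then $V$ is nondecreasing and has bounded derivatives of orders one to three. It satisfies

$$0\le V\le g,\qquad V(0)\ge e^{-\zeta}g(0).\tag{13}$$

Convolution preserves (12) for deterministic times. Letting that time tend to zero gives

$$\tfrac12\sum_{\theta,\theta'}\theta\theta'\,\partial_\theta\partial_{\theta'}V-\tfrac12\sum_\theta\theta^2\,\partial_\theta V\ge-\Gamma.\tag{14}$$

Constants below may depend on $\zeta$ unless stated otherwise.

*2) Conditional odds.* Let $\mathcal H_t$ be generated by the seed, all renewals and types up to time $t$, and everything received before step $t$.

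Let $\Delta_{it}(\theta)$ be the log-likelihood ratio of the data received at step $t$, for type $\theta$ against type $0$ at sensor $i$, with all other types at their true values. Explicitly,

$$e^{\Delta_{it}(\theta)}=\sum_{y=\pm1}\frac{1+y\,m_{it}}2\,\Psi_{y\sqrt\gamma\theta}(U_{it}).\tag{15}$$

Here $m_{it}$ is the conditional mean of $Y_t$ given $\mathcal H_t$, the other sensors' outputs, and the label if disclosed. For unread sensors $\Delta_{it}=0$. Let $x_{it}$ be the sum of $\Delta_{iu}$ over the steps $u<t$ since sensor $i$ last drew its type.

Let $\mathcal G_{it}$ contain the same information as $\mathcal H_t$, except for the value of that last draw. Then $x_{it}$ and all decisions up to step $t$ about quantizers and requests are $\mathcal G_{it}$-measurable. Classes are independent across time, so Bayes' rule gives

$$\Pr(\theta_{it}=\theta\mid\mathcal G_{it})=\frac{\epsilon f_\theta}{1-\epsilon}\,e^{x_{it}(\theta)}\Pr(\theta_{it}=0\mid\mathcal G_{it}).\tag{16}$$

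In particular, $\mathbb E[\mathbf 1\{\theta_{it}=0\}e^{x_{it}(\theta)}]\le1$. Since $V$ is nonnegative, nondecreasing and Lipschitz, $V(x)^2\le C(1+\sum_\theta e^{x(\theta)})$. Hence

$$\mathbb E[\mathbf 1\{\theta_{it}=0\}V(x_{it})^2]\le C.\tag{17}$$

*3) The potential falls no faster than search allows.* Condition on $\mathcal H_t$ and suppose $\theta_{it}=0$. Then $U_{it}$ has its null law and is independent of $m_{it}$.

By (10) and (15), $e^{\Delta_{it}(\theta)}$ has mean one and equals $1+\sqrt\gamma\,\theta m_{it}\xi_{it}+O(\gamma)$ in every $L^k$. Its reciprocal has bounded moments, by convexity. With $u=\gamma\eta_{it}\mathbb E[m_{it}^2\mid\mathcal H_t]$, (11) gives

$$\mathbb E\Delta_{it}(\theta)=-\tfrac12\theta^2u+O(\gamma^{3/2}),\qquad \mathbb E\Delta_{it}(\theta)\Delta_{it}(\theta')=\theta\theta'u+O(\gamma^{3/2}),$$

and $\mathbb E\|\Delta_{it}\|^3=O(\gamma^{3/2})$. Taylor's theorem and (14) now give

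$$\mathbb E[V(x_{it}+\Delta_{it})-V(x_{it})\mid\mathcal H_t]\ge-\Gamma u-C\gamma^{3/2}.\tag{18}$$

By Lemma 1(b), $\mathbb E[m_{it}^2\mid\mathcal H_t]\le q_\ell(s_t)+I_t+o(1)$.

Define

$$\Phi_t=\gamma\epsilon\sum_{i:\theta_{it}=0}\bigl(V(0)-V(x_{it})\bigr).$$

We have $\Phi_1=0$, and a renewal resets a sensor's contribution to zero whatever its new type. Summing (18) over the at most $p/\gamma$ irrelevant sensors that are read gives

$$\mathbb E[\Phi_{t+1}\mid\mathcal H_t]\le(1-1/L)\Phi_t+(\kappa\Gamma b_t+o(1))/L.\tag{19}$$

Let $D_{t+1}=\Phi_{t+1}-\mathbb E[\Phi_{t+1}\mid\mathcal H_t]$. The readings change $\Phi_t$ by at most $C\gamma\epsilon(p/\gamma)\sqrt\gamma$ in $L^2$. By (17), the independent renewals contribute variance at most $C(\gamma\epsilon)^2M/L$. Thus $\mathbb ED_{t+1}^2\le C\gamma\epsilon^2=O(\epsilon/L)$.

Iterating (19),

$$\Phi_t\le v_t+o(1)+\sum_{u=2}^t(1-1/L)^{t-u}D_u.$$

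The martingale differences are orthogonal, so the last sum has second moment $O(\epsilon)$. Therefore, uniformly in $t$,

$$\mathbb E(\Phi_t-v_t)^+\to0.\tag{20}$$

*4) Counting the relevant sensors that are not read.* We use (16) in the manner of the Georgii–Nguyen–Zessin identity [18]. Put $\Xi=(N_t-v_t)^+$, so that $0\le\Xi\le p\,\theta_{\max}^2$.

Hold the data in $\mathcal G_{it}$ fixed and change the value of sensor $i$'s last draw. The quantizers and requests do not change, because they are functions of the seed and the received data. So $N_t$ and each $s_u$ and $n_u$ change by $O(\gamma)$. The same then holds for each $b_u$, for $v_t$ and for $\Xi$.

Replace $\Xi$ by its value at type $0$, which is $\mathcal G_{it}$-measurable, and apply (16). This gives

$$\mathbb E[\Xi\,w(\theta_{it})\mathbf 1\{i\notin A_t\}]\ge\epsilon\,\mathbb E[\Xi\,g(x_{it})\mathbf 1\{\theta_{it}=0,\ i\notin A_t\}]-C\gamma\epsilon.$$

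Multiply by $\gamma$ and sum over $i$. The error terms total $O(\gamma)$. Since $\gamma\sum_iw(\theta_{it})\to Sg(0)$ in $L^2$, the left side becomes $\mathbb E[\Xi(Sg(0)-N_t)]+o(1)$.

On the right side use $g\ge V$. By Cauchy–Schwarz and (17), restoring the terms with $i\in A_t$ costs at most $C\gamma\epsilon\sqrt{Mp/\gamma}=O(\sqrt\epsilon)$. The right side is therefore at least $\mathbb E[\Xi(SV(0)-\Phi_t)]-o(1)$.

By (13), it follows that $\mathbb E[\Xi(N_t-\Phi_t)]\le C'\zeta+o(1)$, with $C'$ independent of $\zeta$. Together with (20),

$$\mathbb E\,\Xi^2=\mathbb E[\Xi(N_t-v_t)]\le C'\zeta+o(1).$$

The variable $\Xi$ does not depend on $\zeta$. Letting $\zeta\to0$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Call an event *typical* if it fails with probability at most $e^{-c_0/\gamma}$ for a fixed $c_0>0$. We intersect $T^{O(1)}$ such events, some of them conditional on earlier ones. Since $\gamma\log T\to0$, they all hold with probability tending to one.

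For fixed $h$ only finitely many scales $r\in[h,1]$ occur. Constants in $O(h)$ are independent of $h$ and $r$. We take $\gamma$ small after fixing all other parameters, so $o(1)$ terms can be absorbed.

*1) The finite rule.* Choose $d_2$ so that $2\exp(-\theta_{\min}^2jd_2/64)\le\alpha4^{-j}$ for all $j\ge1$. Put $\beta=\alpha\tau/(4d_2)$.

Round $\sigma$ up to a grid of mesh less than $\alpha\tau$, and pass a candidate if it survives to a sufficiently late grid time. This rule satisfies

$$\mathbb E_0[\text{duration}]<(1+\alpha)\tau,\qquad\mathbb P_0(\text{pass})<\beta,\qquad\mathbb P_\theta(\text{pass})>(1-\alpha)\tau y_\theta\quad(\theta\in\Theta').\tag{21}$$

It depends on finitely many events. By martingale convergence, each can be approximated, simultaneously under $\mathbb P_0$ and all $\mathbb P_\theta$, by an event determined by finely quantized past increments on a finer grid. So (21) also holds for a rule that sees boundedly many increments of some length $d_1$, each through a finite partition into intervals. Fix this rule. It does not depend on $h$.

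*2) Types.* Consider an epoch that starts with an accurate team. By Chernoff bounds, the following events are typical.

- At most a fraction $h+h^2$ of each $\mathcal T_\theta$ is renewed. Hence at most a fraction $3h$ ever has the wrong type.
- For $\theta\in\Theta'$, at least $(1-O(h))(Sf_\theta-k_\theta)/\gamma$ sensors outside the team have type $\theta$ throughout.
- At most $3S/\gamma$ sensors are relevant at some time in the epoch.
- At most $h^4/\gamma$ sensors change type during verification. The expected number is $O(\epsilon/\gamma)$.

Condition on a type trajectory with these properties.

*3) Probes.* By Lemma 1(a), $Y_tG_t$ is asymptotically Gaussian with mean $rs(1+O(h))$ and variance $rs$. At $r=1$ this gives the error bound in the lemma.

Concavity gives $\bar q\ge rq_\ell(s)$. Since $\tanh$ and $\tanh^2$ are Lipschitz, both $\mathbb Em_tY_t$ and $\mathbb Em_t^2$ equal $\bar q(1+O(h))$. The pairs $(m_t,Y_t)$ are independent across time. By Hoeffding's inequality, the same estimates typically hold for their averages over every interval long enough to contain a probe. Condition on these pairs.

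A probe of duration $d$ on a non-member of constant type $\theta$ is now a sum of independent terms bounded by $\sqrt\gamma$. Its mean is $\theta d(1+O(h))$ and its variance is $d(1+O(h))$. For small $h$, Hoeffding's inequality gives

$$\Pr(|W-\mathbb EW|\ge x)\le2e^{-x^2/(4d)}.\tag{22}$$

For $d=d_1$, the Berry–Esseen theorem shows that its interval probabilities are within $O(h)$ of those of $\mathcal N(\theta d_1,d_1)$. Given the earlier rounds, the probes in a round are independent.

*4) Screening and distillation.* Typically there are $n_0\le(1+h)\chi M$ candidates. Apply Hoeffding's inequality in each of the boundedly many screening rounds. Among candidates of a constant type in $\Theta'\cup\{0\}$, the fraction following any given sequence of cells is typically within $O(h)$ of its Brownian probability. For small $h$, the empirical versions of (21) therefore hold.

By (22), distillation round $j$ errs on a sensor of constant type with conditional probability at most $\alpha4^{-j}$. So, typically, distillation loses at most a fraction $\alpha$ of the survivors of each constant type in $\Theta'$.

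If $K$ always-irrelevant sensors enter a round, at most $K/2+1/\gamma$ survive it, except with probability at most $(5/4)^K2^{-K/2-1/\gamma}\le2^{-1/\gamma}$. Hence at most

$$2^{1-j}\beta n_0+(2+3S)/\gamma$$

sensors enter round $j$, and $O(1/\gamma)$ remain at the end.

*5) Time.* A round with $K$ probes of duration $d$ takes at most

$$(1+o(1))\,\frac{\pi d\,(K+p/\gamma)}{2\bar q(p-e)}$$

steps. Summed over the screening and distillation rounds, $d(K+p/\gamma)$ is at most

$$(1+\alpha)\tau n_0+4\beta d_2n_0+O(\gamma^{-1}\log^2(1/\epsilon))=(1+2\alpha)\tau n_0+o(L).$$

By the choice of $\chi$, the total time is at most $(1+2\alpha)(1-3\alpha)(1+h)hL+o(L)$. For small $h$ this is below $(1-\alpha/2)hL$. The same bound covers every initial sequence of rounds, so by induction each round finishes before verification.

*6) Growth.* Fix $\theta\in\Theta'$. By steps 2 and 4, typically $\gamma$ times the number of survivors having type $\theta$ throughout is at least

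$$(1-O(h))(Sf_\theta-k_\theta)\,\chi\,(1-\alpha)^2\tau y_\theta\ \ge\ (1-6\alpha)\,hra(p-e)(1-zy_\theta/S)f_\theta y_\theta.$$

By (8), this is at least $(1+2\alpha)hrk_\theta$. The old team retains at least $(1-h-3h^2)rk_\theta/\gamma$ such sensors. In total, at least

$$(1+2\alpha h-3h^2)\,rk_\theta/\gamma\tag{23}$$

sensors of constant type $\theta$ enter verification.

*7) Verification.* At most a fraction $7h$ of each half of $\mathcal T_\theta$ has the wrong type, so step 3 applies to either half-team. Take $h$ small compared with the gaps in $\Theta\cup\{0\}$. By (22), a sensor whose type is constant during verification is misassigned with probability exponentially small in $d_3$.

Only $O(1/\gamma)$ sensors are probed, so verification takes $O(1/\gamma)$ steps. For a sufficiently large constant $d_3$, typically at most $2h^4/\gamma$ assignments are wrong, including those affected by a change of type.

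Since $r\ge h$, (23) then leaves at least $(1+\alpha h)rk_\theta/\gamma$ sensors assigned to $\theta$ when $h$ is small. Any selection of the prescribed size contains a fraction at most $h^2$ of wrong assignments. The new team is therefore accurate.

In the first epoch, $\bar q=1\ge q_\ell(s)$. The same argument gives at least $(1+2\alpha)hk_\theta/\gamma$ survivors of type $\theta$, and hence an accurate team of scale $h$. Induction over epochs completes the proof. ∎

## Appendix D: Proof of Lemma 4

For the lower bound, let $u$ attain $F$ and take $\sigma=\inf\{t\ge u^{-2}:|B_t|\le ut/2\}$. Then

$$\mathbb E_0\sigma\le u^{-2}+\int_0^\infty\Pr(Z^2>u^2t/4)\,dt=5u^{-2}.$$

For $|\theta|\ge u$, scaling and time inversion give

$$\mathbb P_\theta(\sigma=\infty)\ge\mathbb P_0(B_t>-t/2\text{ for all }t\ge1)=1-2Q(1/2)>0.38.$$

Thus $y_\theta\ge u^2/14$ for these types, and $\Gamma(0)\ge F/14$.

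For the upper bound, let $\psi(x)=\exp(x)$ for $x\le1$ and $\psi(x)=\mathrm{e}\,x$ for $x>1$, where $\mathrm e$ is Euler's number. Then $\psi\le\exp$, and $\psi'$ is bounded and Lipschitz. Itô's formula for $\psi(\Lambda_t(\theta))$, together with (5), gives

$$\mathbb P_\theta(\sigma=\infty)\le\frac{\mathrm e\,\theta^2}{2}\,\mathbb E_0\int_0^\sigma\mathbf 1\{\Lambda_t(\theta)>1\}\,dt.$$

If $\Lambda_t(\theta)>1$, then $1/|B_t|<|\theta|<2|B_t|/t$. When this range is nonempty, it is covered by $\lceil\log_2(2B_t^2/t)\rceil\le3|B_t|/\sqrt t$ intervals of the form $[u,2u]$. Each interval contributes at most $16F$ to $\sum_\theta f_\theta\theta^4$. Therefore

$$\sum_\theta f_\theta\theta^2\,\mathbb P_\theta(\sigma=\infty)\le24\,\mathrm eF\,\mathbb E_0\int_0^\sigma\frac{|B_t|}{\sqrt t}\,dt\le48\,\mathrm eF\,\mathbb E_0\Bigl[\sqrt\sigma\,\sup_{t\le\sigma}|B_t|\Bigr]\le96\,\mathrm eF\,\mathbb E_0\sigma.$$

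The last step uses Cauchy–Schwarz and Doob's inequality. Finally, $96\,\mathrm e<261$. ∎
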